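\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mst}{\mathrm{mst}}

\title{Approximating Budget Constrained Minimum Spanning Tree Interdiction within $2+\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each edge of a weighted undirected graph can be removed, or have its weight raised, for a given cost. The aim is to make the minimum spanning tree heavy. For every fixed $\epsilon>0$ we give deterministic polynomial time algorithms for the following two problems.
\begin{enumerate}
\item {\em Largest Increase within a Budget.}
Without exceeding the budget, we obtain at least $\frac12-\epsilon$ times the largest possible increase in the weight of the minimum spanning tree. Earlier guarantees for the increase were logarithmic, even for unit removal costs. For the easier objective of total tree weight, the ratio improves from $4$ to $2+\epsilon$.
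\item {\em Least Cost for a Prescribed Increase.}
We obtain the whole prescribed increase for at most $2+\epsilon$ times the least possible cost. The previous ratio was $O(\log n)$.
\end{enumerate}
Assuming the Small Set Expansion Hypothesis and $\mathrm{P}\ne\mathrm{NP}$, neither problem has an approximation ratio below $2$.
\end{abstract}

\section{Introduction}

In a budget constrained network modification problem, we pay to change the edge weights of a network and then evaluate an optimum structure in the result. Saharoy and Sen \cite{SS} studied a model in which an edge $e$ can be raised from weight $l_e$ to weight $h_e$ for a cost $c_e$, or through several such stages. Their objective is the weight of a \emph{maximum} spanning tree, so whoever pays for the changes also chooses the tree.

We keep this model and let an opponent choose the tree: the objective is the weight of a \emph{minimum} spanning tree. This problem of Frederickson and Solis-Oba \cite{FS} measures how far a limited perturbation can drive up the price of connecting a network. Raising a single edge usually achieves nothing, because the opponent avoids it. We have to raise whole cuts, and a good solution may use one edge in many cuts while paying for it once.

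{\bf Remark} Raising $e$ from $l_e$ to $h_e$ is the same as removing the lighter of two parallel edges. We therefore work with edge removal, usually called \emph{interdiction}, and return to upgrades in Section \ref{sec:ext}.

The first problem is $BMSTI$, for \emph{Budgeted Minimum Spanning Tree Interdiction}: remove edges of total cost at most $B$ so that the weight of the minimum spanning tree increases as much as possible. With unit costs and $B=k$ this is the problem of the $k$ \emph{most vital edges}. The second problem is $TMSTI$, the \emph{Targeted} version: achieve a prescribed increase at the least cost. Already with weights $0$ and $1$ it contains the minimum $k$-cut problem.

\subsection{Other Related Work}

Frederickson and Solis-Oba \cite{FS} showed that finding the $k$ most vital edges is NP-hard, and obtained an $\Omega(1/\log k)$ fraction of the optimum increase. They also solved exactly the version in which weights rise continuously at linear cost. Ostrovsky, Rabani and Siman Tov \cite{ORS} gave $O(\log n)$-approximations for $BMSTI$ and $TMSTI$ with arbitrary costs. To our knowledge no constant ratio was known for either problem.

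Constant ratios were known when the objective is the \emph{total} weight of the tree after interdiction. Zenklusen \cite{Z} gave a $14$-approximation, and Linhares and Swamy \cite{LS} improved it to $4$. Such a guarantee says nothing about the increase when the original tree is heavy. Exact algorithms are studied in \cite{WF}.

The factor two was known in special cases. For minimum $k$-cut it is due to Saran and Vazirani \cite{SV}, and a Lagrangian proof is in \cite{RS}. For weights that rise in unit steps at \emph{linear} cost, Aissi, Attias, Chen and Ravi \cite{AACR} obtained factor two guarantees, up to an additive constant in the budgeted version. Manurangsi \cite{M} proved that two is optimal for minimum $k$-cut under the Small Set Expansion Hypothesis.

\subsection{Our Contributions}

Let $\OPT(B)$ be the largest increase available for cost at most $B$, and fix $\epsilon>0$. For $BMSTI$ we find a solution of cost at most $B$ and increase at least $(\frac12-\epsilon)\OPT(B)$ (Theorem \ref{thm:budget}). For any $\alpha\in[\frac12,1]$ we also find a solution of cost at most $(2\alpha+\epsilon)B$ and increase at least $\alpha\,\OPT(B)$ (Theorem \ref{thm:tradeoff}). The case $\alpha=1$ gives a $(2+\epsilon)$-approximation for $TMSTI$. Under the Small Set Expansion Hypothesis and $\mathrm{P}\neq\mathrm{NP}$, each of these bounds is optimal up to $\epsilon$ (Theorem \ref{thm:hard}). The algorithms are deterministic and allow arbitrary graphs and nonnegative weights and costs. The exponent of the running time is polynomial in $1/\epsilon$.

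As in \cite{Z,LS}, we use supermodularity to obtain two nested solutions whose costs bracket the budget. The difficulty is to interpolate between them, and three steps deal with it.
\begin{enumerate}
\item We modify the objective so that it only rewards separating vertices that have a cheap cut between them. For this objective, a solution can be broken into cheap \emph{packets} that retain all its value and together cost about twice as much. Keeping many nested cuts in one packet avoids paying repeatedly for their common edges.
\item The value discarded by the modification can be recovered in full. It suffices to guess part of the optimum at a constant number of weight levels and to add a constant number of cheap cuts.
\item If the result is slightly over budget, we can restore a small fraction of its edges. Nearly all the value lost in this way can be earned by a single affordable cut.
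\end{enumerate}
Charging a cut edge to both of its sides, and the use of Gomory--Hu trees, are familiar from $k$-cut \cite{SV,RS}. Our enumeration in the second step adapts the tree packing method of Karger \cite{K} and Thorup \cite{T}; a related counting bound appears in \cite{FHHP}. Comparing against a single cut is also part of the algorithm in \cite{Z}.

\subsection{Organization of the paper}

Section \ref{sec:budget} treats $BMSTI$. After the lower bound and some notation, Sections \ref{sec:cheap}, \ref{sec:expensive} and \ref{sec:trim} carry out the three steps, and Section \ref{sec:algo} combines them. Section \ref{sec:target} treats $TMSTI$, and Section \ref{sec:ext} extends both results to multistage upgrades.

\section{A $(\frac12-\epsilon)$-approximation for $BMSTI$}
\label{sec:budget}

We are given a connected multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, nonnegative rational weights $w_e$ and costs $c_e$, and a budget $B$. The \emph{gain} of $R\subseteq E$ is $\mst(G-R)-\mst(G)$, where $\mst$ is the weight of a minimum spanning tree and is infinite for a disconnected graph. Thus $\OPT(B)$ is the largest gain of a set with $c(R)\le B$.

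The Small Set Expansion Hypothesis \cite{RSt} states that for every $\eta>0$ there is $\rho\in(0,\frac12]$ for which the following cases are NP-hard to distinguish, given a $D$-regular graph $H$ on $n$ vertices and $s=\rho n$.
\begin{itemize}
\item[] {\sc Yes}: some set of $s$ vertices has at most $\eta Ds$ leaving edges.
\item[] {\sc No}: every set of $s$ vertices has at least $(1-\eta)Ds$ leaving edges.
\end{itemize}
The next proof is Manurangsi's reduction for $k$-cut \cite{M}, written out to cover the whole trade-off.

\begin{theorem}
\label{thm:hard}
Assume the Small Set Expansion Hypothesis and $\mathrm{P}\ne\mathrm{NP}$. Fix $0<\alpha\le1$ and $0<\beta<2\alpha$. No polynomial time algorithm always finds a set of cost at most $\beta B$ and gain at least $\alpha\,\OPT(B)$, even when $\mst(G)=0$. Nor does $TMSTI$ have a constant approximation ratio below $2$.
\end{theorem}

\begin{proof}
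Give the edges of $H$ weight $0$ and cost $1/D$. Add a spanning path with edges of weight $0$ and cost $0$, and another with edges of weight $1$ and cost $2n$. Let $B=(1+\eta)s/2$, where $\eta<1$. A set of cost at most $\beta B$ contains no edge of weight $1$. Its gain is one less than the number of components formed by the remaining edges of weight $0$.

In the {\sc Yes} case, remove the free path and the edges of $H$ touching the given set. This costs at most $B$ and gains at least $s$.

In the {\sc No} case, any $U$ with $|U|\le s$ lies in a set of size $s$, so it spans at most $\eta Ds/2$ edges of $H$. The edges leaving $U$ therefore cost at least $|U|-\eta s$. Suppose $R$ costs at most $\beta B$ and gains at least $\alpha s$. At most $1/(\eta\rho)$ of the components have more than $\eta s$ vertices, and $1/(\eta\rho)\le\eta s$ for large $n$. Adding the other components one at a time gives a union $U$ with $(\alpha-\eta)s\le|U|\le s$. Hence $c(R)\ge(\alpha-2\eta)s$, which exceeds $\beta B$ for small $\eta$.

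So the algorithm would distinguish the two cases. For $TMSTI$, use $\alpha=1$ and target $s$.
\end{proof}

\subsection{Levels and linked vertices}

If $G$ has a cut of cost at most $B$, removing it is optimal. If $B=0$, removing all free edges is optimal. We exclude both cases from now on, and fix an optimum set $R^*$.

Let $\omega_1<\dots<\omega_{L+1}$ be the distinct weights. We may assume $L\ge1$, since otherwise $\OPT(B)=0$. For each \emph{level} $i\in\{1,\dots,L\}$ put
\[
d_i=\omega_{i+1}-\omega_i,\qquad E_i=\{e:w_e\le\omega_i\},\qquad G_i=(V,E_i).
\]
Let $\delta_i(S)$ be the set of edges of $E_i$ with exactly one end in $S$. Let $\Pi_i(R)$ be the partition of $V$ into the components of $G_i-R$. If $G-R$ is connected, its minimum spanning tree has exactly $|\Pi_i(R)|-1$ edges heavier than $\omega_i$. The gain of $R$ is then
\[
f(R)=\sum_i d_i\bigl(|\Pi_i(R)|-|\Pi_i(\emptyset)|\bigr).
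\]
We define $f$ by this formula for all $R$. The gain is always at least $f(R)$, and $f(R^*)=\OPT(B)$.

For $\tau>0$, call two vertices \emph{$\tau$-linked at level $i$} if $c(\delta_i(S))>\tau$ for every set $S$ containing exactly one of them. This is an equivalence relation, computable by minimum cuts, and we call its classes \emph{$\tau$-classes}. Linked vertices are connected in $G_i$ and remain linked at higher levels.

Let $\Pi_i^\tau(R)$ be obtained from $\Pi_i(R)$ by merging the parts of every pair that is $\tau$-linked at level $i$, and put
\[
f_\tau(R)=\sum_i d_i\bigl(|\Pi^\tau_i(R)|-|\Pi_i(\emptyset)|\bigr).
\]
Then $f_\tau(\emptyset)=0$, the function $f_\tau$ is nondecreasing, and
\[
0\le f_\tau(R)\le f_B(R)\le f(R)\qquad\text{for }\tau\le B .
\]
Also $f_\tau$ is supermodular. Indeed, $|\Pi_i^\tau(R)|$ is a constant minus the rank of $E_i\setminus R$ in the graphic matroid of $G_i$ with its $\tau$-classes contracted.

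A \emph{hierarchy} is a sequence of partitions of $V$, one per level, each refining the next. Both $(\Pi_i(R))_i$ and $(\Pi^\tau_i(R))_i$ are hierarchies. A \emph{node} is a pair $(i,C)$ with $C$ a part at level $i$. For $i<L$, its parent is the node at level $i+1$ whose part contains $C$.

\begin{lemma}
\label{lem:hit}
Given a hierarchy, $D\subseteq E$ and $\gamma>0$, we can find in polynomial time a set $T$ of at most $2c(D)/\gamma$ vertices that meets $C$ for every node $(i,C)$ with $c(\delta_i(C)\cap D)>\gamma$.
\end{lemma}

\begin{proof}
Take one vertex from each inclusion-minimal such set $C$. These sets are pairwise disjoint, so an edge of $D$ leaves at most two of them.
\end{proof}

\subsection{Cheap cuts: Interpolating between two solutions}
\label{sec:cheap}

We first work with $f_\tau$. The following form of the Lagrangian relaxation is standard.

\begin{lemma}
\label{lem:lagrange}
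Given $R_0$ with $c(R_0)\le B$, we can find in polynomial time sets $R_0\subseteq R_1\subseteq R_2$ and $\theta\in[0,1]$ such that $c(R_1)+\theta\,c(R_2\setminus R_1)\le B$ and
\[
(1-\theta)f_\tau(R_1)+\theta f_\tau(R_2)\ \ge\ \max\{f_\tau(R): R\supseteq R_0,\ c(R)\le B\}.
\]
\end{lemma}

\begin{proof}
The Lov\'asz extension $x\mapsto\int_0^1f_\tau(\{e:x_e\ge t\})\,dt$ of a supermodular function is concave, and it can be maximized over a rational polytope in polynomial time \cite{L,GLS}. Maximize it over $x\in[0,1]^E$ with $x=1$ on $R_0$ and $\sum_e c_ex_e\le B$. The level sets of $x$ give a distribution on a chain of supersets of $R_0$. Its expected cost is at most $B$, and its expected value is at least the stated maximum. The best such distribution on this chain solves a linear program with two constraints besides nonnegativity. A basic optimum uses at most two sets.
\end{proof}

The next lemma turns this mixture into one solution, with no loss of value.

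\begin{lemma}
\label{lem:interpolate}
Given $R_1\subseteq R_2$, $\theta\in[0,1]$ and $0<\eta\le\frac12$, we can find in polynomial time a set $R\supseteq R_1$ with
\begin{align*}
f_\tau(R)&\ge(1-\theta)f_\tau(R_1)+\theta f_\tau(R_2),\\
c(R)&\le c(R_1)+(2+6\eta)\,\theta\,c(R_2\setminus R_1)+2\tau/\eta^2 .
\end{align*}
\end{lemma}

\begin{proof}
Put $D=R_2\setminus R_1$, $\gamma=\tau/\eta$ and $M=\tau/\eta^2$. Apply Lemma \ref{lem:hit} to the hierarchy $(\Pi_i^\tau(R_2))_i$ to obtain $T$. Call a node $(i,C)$ \emph{light} if $C\cap T=\emptyset$. Every node has $\delta_i(C)\subseteq R_2$, so a light node has $c(\delta_i(C)\setminus R_1)\le\gamma$.

\medskip\noindent\emph{Replacing the nodes that meet $T$.}
Call $S\subseteq V$ \emph{cheap at level $i$} if $c(\delta_i(S))\le\tau$. Such a set is a union of $\tau$-classes of level $i$, and it is also cheap at lower levels.

The indicator vectors of the sets cheap at level $i$ span all functions $V\to\mathbb Q$ that are constant on the $\tau$-classes of that level. To see this, take a Gomory--Hu cut tree \cite{GH} of $G_i$ and contract its edges of value above $\tau$. The result is a tree on the $\tau$-classes. Root it anywhere. The union of the classes in each rooted subtree is cheap, and the indicators of these unions form a triangular basis.

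Build a list of sets whose indicators, restricted to $T$, are linearly independent. For $i=L,L-1,\dots,1$, append sets from the above basis for level $i$ as long as independence can be preserved. After level $i$, all listed sets are cheap at level $i$, and their number equals the number of $\tau$-classes of level $i$ that meet $T$. This is at least the number of non-light nodes at level $i$. The final list has at most $|T|$ sets.

\medskip\noindent\emph{Distributing the value.}
For $R\subseteq E$, let $U_i(R)$ be the space of functions $V\to\mathbb Q$ that are constant on the parts of $\Pi_i^\tau(R)$. Its dimension is $|\Pi_i^\tau(R)|$.

Consider the light parts at level $i$ together with the sets listed at levels $j\ge i$. The indicators of the former are independent and vanish on $T$. Those of the latter are independent on $T$. Together they are therefore independent, and there are at least $\dim U_i(R_2)$ of them. So we can select $\dim U_i(R_2)-\dim U_i(R_1)$ of these sets whose indicators are independent modulo $U_i(R_1)$. For each selected set $S$, call $(i,S)$ an \emph{item} and give it value $d_i$.

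The items of all levels have total value $W=f_\tau(R_2)-f_\tau(R_1)$. If $R\supseteq R_1$, then $U_i(R)$ contains $U_i(R_1)$. It also contains the indicator of every item $(i,S)$ with $\delta_i(S)\subseteq R$. Hence
\begin{equation}
\label{eq:items}
f_\tau(R)-f_\tau(R_1)\ \ge\sum_{\text{items }(i,S):\ \delta_i(S)\subseteq R}d_i .
\end{equation}

\medskip\noindent\emph{Forming packets.}
We construct edge sets, called \emph{packets}, and assign every item $(i,S)$ to one packet containing $\delta_i(S)\setminus R_1$. For a set $S$ listed at level $j$, the packet $\delta_j(S)$ receives all items that use $S$. Each such packet costs at most $\tau$, and together they cost at most $\tau|T|\le2\eta\,c(D)$.

It remains to group the light nodes. Descendants of light nodes are light. Attach the maximal light nodes, whose parts are disjoint, to an artificial root. A \emph{port} of a light node $(i,C)$ is a pair $(u,e)$, where $e\in\delta_i(C)\setminus R_1$ and $u$ is the end of $e$ in $C$. This port costs $c_e$. The root has no ports. The \emph{price} of a set of nodes is the total cost of their distinct ports. A single node has price at most $\gamma$, and the whole tree has price at most $2c(D)$.

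Nodes sharing a port $(u,e)$ all contain $u$, so they lie on one path to the root. They are consecutive on this path: the port appears when $e$ enters $E_i$, and it disappears when the other end of $e$ joins the part of $u$. Consequently, subtrees of different children of a node $\nu$ share no port. Also, a port used both inside and outside the subtree of $\nu$ is a port of $\nu$.

While the remaining tree has price above $M$, choose a lowest node $\nu$ whose remaining subtree has price above $M$. If the subtrees of its children together have price above $M$, let $X$ be the union of a minimal collection of them with price above $M$. Otherwise let $X$ be the whole subtree of $\nu$. In both cases the price $p$ of $X$ satisfies $M<p\le2M$. Delete $X$ from the tree. Every port that $X$ shares with a remaining node is a port of $\nu$, so the price of the tree falls by at least $p-\gamma\ge(1-\eta)p$. When the process stops, the remaining nodes form one last group.

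The edges occurring in the ports of a group form a packet, which receives the items of that group. These packets cost at most $2c(D)/(1-\eta)\le(2+4\eta)c(D)$ in total. Thus all packets together cost at most $(2+6\eta)c(D)$, and each costs at most $2M$.

\medskip\noindent\emph{Choosing packets.}
The value of a packet is the total value of its items. Sort the packets of positive value by increasing ratio of cost to value, and take the shortest prefix of value at least $\theta W$. Without its last packet, this prefix costs at most a $\theta$ fraction of the total. Let $R$ be the union of $R_1$ and the prefix. The cost bound follows, and \eqref{eq:items} gives the bound on $f_\tau(R)$.
\end{proof}

\subsection{Expensive cuts: Guessing and repair}
\label{sec:expensive}

We next recover the value $f(R^*)-f_\tau(R^*)$ that the previous section ignores. We need the following known result. It combines the LP-relative $2$-approximation for Steiner forest with the decomposition theorem of Carr and Vempala.

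\begin{theorem}[\cite{GW,CV}]
\label{thm:forest}
Suppose we are given a graph, a partition of its vertices into classes, and rational $x\ge0$ on its edges. Suppose every cut separating two vertices of one class has $x$-value at least $1$. In polynomial time we can find a distribution on polynomially many edge sets $Z$, each connecting all pairs within every class, such that $\Pr[e\in Z]\le2x_e$ for all $e$.
\end{theorem}

For $0<\sigma\le B$, let $Y_j^\sigma$ be the set of edges of $E_j$ whose ends are $\sigma$-linked at level $j$ but lie in different components of $G_j-R^*$. Note that $Y_j^\sigma\subseteq R^*$.

\begin{lemma}
\label{lem:list}
For fixed $B/\sigma$ and any level $j$, we can compute in polynomial time, without knowing $R^*$, a list of edge sets that includes $Y_j^\sigma$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:forest} to $G_j$, its $\sigma$-classes and $x=c/\sigma$. Some $Z$ in the support has $|Z\cap R^*|\le q$, where $q=\lfloor2B/\sigma\rfloor$. Guess $Z$, the set $Z\cap R^*$, and the partition that $\Pi_j(R^*)$ induces on the ends of the edges in $Z\cap R^*$. For each $Z$ there are at most $(m+1)^q(2q)^{2q}$ guesses.

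Form a graph $Z'$ from $Z\setminus R^*$ by joining all ends that lie in the same guessed part. Vertices connected in $Z'$ are connected in $G_j-R^*$. Conversely, let $u,v$ be $\sigma$-linked and connected in $G_j-R^*$, and take a $u$--$v$ path in $Z$. If it avoids $R^*$, it lies in $Z'$. Otherwise, walk along it from $u$ and from $v$, stopping just before an edge of $R^*$. The two vertices reached lie in the same guessed part, so $u,v$ are again connected in $Z'$. Thus the correct guess determines $Y_j^\sigma$.
\end{proof}

Fix a positive integer $k$, and put
\[
\tau=B/k,\qquad h=2k,\qquad \sigma=\tau/h^2 .
\]
For a set $J$ of at most $h$ levels, the procedure {\tt Repair}$(R,J)$ performs the following round $h$ times for each $j\in J$.
\begin{quote}
Among the edges of $E_j\setminus R$ whose ends are not $\sigma$-linked at level $j$, choose one of least weight. Find a set $S$ separating its ends with $c(\delta_j(S))\le\sigma$, and add $\delta_j(S)$ to $R$. If there is no such edge, do nothing.
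\end{quote}
The procedure adds cost at most $h^2\sigma=\tau$.

\begin{lemma}
\label{lem:repair}
There is a set $J$ of at most $h$ levels with the following property. For every $R$ containing $R_0=\bigcup_{j\in J}Y_j^\sigma$, the output $R^+$ of {\tt Repair}$(R,J)$ satisfies
\[
f_B(R^+)\ \ge\ f_\tau(R)+f(R^*)-f_\tau(R^*).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:hit} to $(\Pi_i(R^*))_i$ with $D=R^*$ and $\gamma=\tau$. We obtain a set $T$ of at most $h$ vertices meeting every part $C\in\Pi_i(R^*)$ with $c(\delta_i(C))>\tau$. The number of parts meeting $T$ is nonincreasing in the level. Let $J$ consist of $L$ and the levels $j$ for which this number drops between $j$ and $j+1$. Then $|J|\le h$.

Fix a level $i$, and put $a=|\Pi_i(R^*)|-|\Pi_i^\tau(R^*)|$. It suffices to prove
\begin{equation}
\label{eq:level}
|\Pi_i^B(R^+)|\ \ge\ |\Pi_i^\tau(R)|+a,
\end{equation}
since we can then multiply by $d_i$ and sum. Let $j$ be the least member of $J$ with $j\ge i$.

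Consider the graph on $V$ whose edges are the pairs that are $\tau$-linked at level $i$. For a partition $\Pi$, let $r(\Pi)$ be the size of a spanning forest of this graph after the parts of $\Pi$ are contracted. Equivalently, $r(\Pi)$ is the number of parts lost by merging along these pairs. Refining $\Pi$ cannot decrease $r(\Pi)$, and $a=r(\Pi_i(R^*))$.

If a $\tau$-linked pair lies in two different parts of $\Pi_i(R^*)$, then both parts have boundary cost above $\tau$, so both meet $T$. This gives $a\le h$. Distinct parts meeting $T$ stay distinct up to level $j$, so it also gives $r(\Pi_j(R^*))=a$. There are two cases.

\emph{Case 1: each of the $h$ rounds for $j$ chooses an edge of $E_i$.} Before such a round, the ends of the chosen edge lie in one part of the current partition $\Pi_i^B$. Afterwards they do not, because $\delta_i(S)$ has been removed and $S$ separates no pair that is $B$-linked at level $i$. Each round therefore creates a new part, and
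\[
|\Pi_i^B(R^+)|\ge|\Pi_i^B(R)|+h\ge|\Pi_i^\tau(R)|+a .
\]

\emph{Case 2: some round for $j$ does not choose an edge of $E_i$.} Each round takes an eligible edge of least weight. Hence every edge of $E_i\setminus R^+$ has ends that are $\sigma$-linked at level $j$. Such an edge is not in $Y_j^\sigma$, so it lies inside a part of $\Pi_j(R^*)$. Every pair that is $B$-linked at level $i$ also lies inside such a part, as $c(R^*)\le B$. Thus $\Pi_i^B(R^+)$ refines $\Pi_j(R^*)$, and $r(\Pi_i^B(R^+))\ge a$. Merging $\Pi_i^B(R^+)$ along the $\tau$-linked pairs gives $\Pi_i^\tau(R^+)$. Therefore
\[
|\Pi_i^B(R^+)|\ge|\Pi_i^\tau(R^+)|+a\ge|\Pi_i^\tau(R)|+a .
\]
This proves \eqref{eq:level}.
\end{proof}

\subsection{Returning to the budget}
\label{sec:trim}

Both preceding steps incur a small additive cost. This matters when $R_1$ already uses nearly all of the budget. The next lemma handles that case.

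\begin{lemma}
\label{lem:trim}
Given $R\subseteq E$ and a positive integer $N$, we can find in polynomial time sets $R'\subseteq R$ and $K\subseteq E$ with
\[
c(R')\le(1-N^{-2})\,c(R),\qquad c(K)\le B,\qquad f(R')+f(K)\ge(1-4/N)\,f_B(R).
\]
\end{lemma}

\begin{proof}
Order $V$ so that every part of the hierarchy $(\Pi_i^B(R))_i$ is an interval. Call a node $(i,C)$ \emph{active} if $C$ is a proper subset of a component of $G_i$. Each active node puts a charge $d_i$ on the first vertex of $C$. A component split into $p\ge2$ parts has $p\le2(p-1)$ active nodes, so the total charge is at most $2f_B(R)$.

Scan $V$ and divide it greedily into maximal intervals in which the vertices other than the first carry charge at most $2f_B(R)/N$. For each interval but the last, these vertices and the first vertex of the next interval carry more than that amount. So there are at most $N$ intervals.

Choose intervals $I,I'$, possibly equal, such that the set $X$ of edges of $R$ with one end in $I$ and the other in $I'$ costs at least $c(R)/N^2$. Put $R'=R\setminus X$, and let $u,u'$ be the first vertices of $I,I'$. Let $s_i$ be the number of active nodes at level $i$ whose first vertex lies in $(I\setminus\{u\})\cup(I'\setminus\{u'\})$. Then
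\[
\sum_i d_is_i\le4f_B(R)/N .
\]

Restoring $X$ at level $i$ merges only active parts that meet $I\cup I'$. Parts are intervals, so each such part contains $u$, contains $u'$, or is counted by $s_i$. Hence the number of parts falls by at most $s_i+1$. It falls by $s_i+1$ only if the parts of $u$ and $u'$ are distinct and become merged. Call level $i$ \emph{critical} in that event. We have shown
\[
f(R')\ge f_B(R')\ge(1-4/N)f_B(R)-\sum_{i\text{ critical}}d_i .
\]

If no level is critical, take $K=\emptyset$. Otherwise let $j$ be the highest critical level. The vertices $u,u'$ lie in different parts of $\Pi_j^B(R)$, so they are not $B$-linked at level $j$. A minimum $u$--$u'$ cut $K$ of $G_j$ therefore costs at most $B$. At every critical level $i$, the two vertices are connected in $G_i$ and separated in $G_i-K$. Hence $f(K)\ge\sum_{i\text{ critical}}d_i$.
\end{proof}

\subsection{The Algorithm}
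\label{sec:algo}

Given $\epsilon\in(0,1]$, let $N=\lceil7/\epsilon\rceil$, $\eta=1/N$ and $k=6N^5$. Define $\tau,h,\sigma$ from $k$ as in Section \ref{sec:expensive}. A \emph{guess} consists of a set $J$ of at most $h$ levels and, for each $j\in J$, one set from the list of Lemma \ref{lem:list}. Let $R_0$ be the union of these sets. For every guess with $c(R_0)\le B$, do the following.
\begin{enumerate}
\item Compute $R_1,R_2,\theta$ by Lemma \ref{lem:lagrange}.
\item For $\alpha\in[0,1]$, define $A(\alpha)$ by applying Lemma \ref{lem:interpolate} with $\alpha\theta$ in place of $\theta$, and then running {\tt Repair} on the result with the levels $J$.
\item Record three candidates: the set $A(\alpha_0)$ for $\alpha_0=(1-\eta)/(2+6\eta)$, and the two sets obtained by applying Lemma \ref{lem:trim} to $A(1)$.
\end{enumerate}
Return the candidate of largest gain among those of cost at most $B$.

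\subsubsection{Correctness and Running Time}

\begin{theorem}
\label{thm:budget}
For every fixed $\epsilon\in(0,1]$, the algorithm runs in deterministic polynomial time and returns a set of cost at most $B$ and gain at least $(\frac12-\epsilon)\OPT(B)$.
\end{theorem}

\begin{proof}
Both $h=2k$ and $B/\sigma=4k^3$ are polynomial in $1/\epsilon$. By the count in Lemma \ref{lem:list}, the number of guesses is at most the input size raised to a polynomial in $1/\epsilon$. Each guess takes polynomial time.

Consider the guess given by Lemma \ref{lem:repair}. It has $R_0\subseteq R^*$. Since $1-\alpha\theta\ge\alpha(1-\theta)$, Lemmas \ref{lem:lagrange} and \ref{lem:interpolate} show that the set passed to {\tt Repair} has $f_\tau$-value at least $\alpha f_\tau(R^*)$. Lemma \ref{lem:repair} gives
\begin{equation}
\label{eq:value}
f_B(A(\alpha))\ge\alpha f_\tau(R^*)+f(R^*)-f_\tau(R^*)\ge\alpha\,\OPT(B).
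\end{equation}
Put $b=c(R_1)$. We have $\theta\,c(R_2\setminus R_1)\le B-b$ and $2\tau/\eta^2+\tau\le3\tau/\eta^2=\eta^3B/2$. Therefore
\begin{equation}
\label{eq:cost}
c(A(\alpha))\le b+(2+6\eta)\,\alpha\,(B-b)+\eta^3B/2 .
\end{equation}

Suppose $B-b\ge\eta^2B/2$. Then \eqref{eq:cost} gives
\[
c(A(\alpha_0))\le b+(1-\eta)(B-b)+\eta(B-b)=B .
\]
Since $\alpha_0\ge\frac12-2\eta$, this candidate has the required gain by \eqref{eq:value}.

Suppose instead that $B-b<\eta^2B/2$. Then
\[
c(A(1))\le B+(1+7\eta)\eta^2B/2\le(1+\eta^2)B .
\]
Both sets produced by Lemma \ref{lem:trim} now cost at most $B$. By \eqref{eq:value}, their gains sum to at least $(1-4\eta)\OPT(B)$. One of them therefore gains at least $(\frac12-2\eta)\OPT(B)$.
\end{proof}

Since $\mst(G)\ge0$, a guarantee for the gain implies the same guarantee for the total weight. Rescaling $\epsilon$ gives the following.

\begin{corollary}
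For every fixed $\epsilon>0$, maximizing $\mst(G-R)$ subject to $c(R)\le B$ has a polynomial time $(2+\epsilon)$-approximation.
\end{corollary}

\section{A $(2+\epsilon)$-approximation for $TMSTI$}
\label{sec:target}

In $TMSTI$ we are given a target $\Delta$ in place of the budget, and we seek a cheapest set of gain at least $\Delta$. We first record what the sets $A(\alpha)$ achieve when the budget may be exceeded.

\begin{theorem}
\label{thm:tradeoff}
For every fixed $\epsilon\in(0,1]$ and any rational $\alpha\in[\frac12,1]$, we can find in deterministic polynomial time a set of cost at most $(2\alpha+\epsilon)B$ and gain at least $\alpha\,\OPT(B)$.
\end{theorem}

\begin{proof}
Compute $A(\alpha)$ for every guess, and return the best one within the stated cost. For the guess of Lemma \ref{lem:repair}, inequality \eqref{eq:value} gives the gain. As $(2+6\eta)\alpha\ge1$, the right side of \eqref{eq:cost} is largest at $b=0$, where it is at most $(2\alpha+7\eta)B$.
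\end{proof}

\begin{corollary}
\label{cor:target}
For every fixed $\epsilon>0$, $TMSTI$ has a deterministic polynomial time $(2+\epsilon)$-approximation.
\end{corollary}

\begin{proof}
Scale the costs to integers, and let $B^*$ be the optimum cost. Call an integer $B$ successful if Theorem \ref{thm:tradeoff} with $\alpha=1$ returns gain at least $\Delta$. Every $B\ge B^*$ is successful. Binary search in $[0,c(E)]$ finds a successful $B$ such that $B=0$ or $B-1$ is unsuccessful. Then $B\le B^*$, and the returned set costs at most $(2+\epsilon)B^*$.
\end{proof}

\subsection{Further extensions}
\label{sec:ext}

We now return to raising weights. In the \emph{multistage} model of \cite{SS}, each edge has listed weights $l_0\le\dots\le l_r$ with costs $0=c_0\le\dots\le c_r$. In the \emph{implicit} model, weights are integers and edge $e$ can be raised by any integer $x\in[0,U]$, where $U$ is given in binary. The cost $c_e(x)$ is any nondecreasing integer function, computable in polynomial time, with $c_e(0)=0$. In both models the gain is the increase in the weight of the minimum spanning tree.

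\begin{corollary}
The guarantees of Theorems \ref{thm:budget} and \ref{thm:tradeoff} hold in the multistage and implicit models. So does that of Corollary \ref{cor:target}, for any attainable target.
\end{corollary}

\begin{proof}
In the multistage model, replace an edge by parallel edges of weights $l_0,\dots,l_r$. Copy $t<r$ has removal cost $c_{t+1}-c_t$. The last copy costs $3B+1$, so neither theorem removes it. Buying stage $t$ corresponds to removing the first $t$ copies. Conversely, a removal set pays at least the cost of the stage of its first surviving copy.

We reduce the implicit model to the multistage model. For Theorem \ref{thm:tradeoff}, keep for each $t=0,\dots,\lceil m/\epsilon\rceil$ the largest raise of cost at most $t\epsilon B/m$, found by binary search. Rounding an optimum solution up to these stages adds cost at most $\epsilon B$. Apply the theorem with budget $(1+\epsilon)B$ and rescale $\epsilon$.

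For Theorem \ref{thm:budget}, we may assume $1\le\OPT(B)\le nU$. By trying powers of two, guess $\Gamma$ with $\OPT(B)\le\Gamma<2\,\OPT(B)$. Capping all raises at $\Gamma$ preserves optimality, because a tree containing a capped edge has weight at least $\mst(G)+\Gamma$. Now round the raises down to multiples of $\max\{1,\lfloor\epsilon\Gamma/n\rfloor\}$. This leaves $O(n/\epsilon)$ stages per edge, does not increase the cost, and loses at most $\epsilon\Gamma$ in gain. Again rescale $\epsilon$.

The binary search of Corollary \ref{cor:target} applies to both models, starting from the cost of raising every edge fully.
\end{proof}

\section{Concluding Remarks}

Under the Small Set Expansion Hypothesis and $\mathrm{P}\ne\mathrm{NP}$, raising a minimum spanning tree has the same approximation threshold as minimum $k$-cut, for any number of distinct weights. Our running time has a large exponent depending on $\epsilon$. We leave open whether this dependence can be moved out of the exponent, and whether a ratio of exactly $2$ is attainable.

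{\small
\begin{thebibliography}{99}
\bibitem{AACR} H. Aissi, S. Attias, D. Q. Chen and R. Ravi. Unit perturbations in budgeted spanning tree problems. arXiv:2203.03697, 2022.
\bibitem{CV} R. Carr and S. Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms} 20, 2002.
\bibitem{FS} G. N. Frederickson and R. Solis-Oba. Increasing the weight of minimum spanning trees. \emph{Journal of Algorithms} 33, 1999. Preliminary version in SODA 1996.
\bibitem{FHHP} W. S. Fung, R. Hariharan, N. J. A. Harvey and D. Panigrahi. A general framework for graph sparsification. STOC 2011.
\bibitem{GW} M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. \emph{SIAM Journal on Computing} 24, 1995.
\bibitem{GH} R. E. Gomory and T. C. Hu. Multi-terminal network flows. \emph{Journal of SIAM} 9, 1961.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
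\bibitem{K} D. R. Karger. Minimum cuts in near-linear time. \emph{Journal of the ACM} 47, 2000.
\bibitem{LS} A. Linhares and C. Swamy. Improved algorithms for MST and metric-TSP interdiction. ICALP 2017.
\bibitem{L} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{M} P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. \emph{Algorithms} 11, 2018.
\bibitem{ORS} R. Ostrovsky, Y. Rabani and Y. Siman Tov. Budget and profit approximations for spanning tree interdiction. arXiv:2507.19178, 2025.
\bibitem{RSt} P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. STOC 2010.
\bibitem{RS} R. Ravi and A. Sinha. Approximating $k$-cuts using network strength as a Lagrangean relaxation. \emph{European Journal of Operational Research} 186, 2008.
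\bibitem{SS} D. Saharoy and S. Sen. Approximation algorithms for budget constrained network upgradeable problems. arXiv:1412.3721, 2014.
\bibitem{SV} H. Saran and V. V. Vazirani. Finding $k$ cuts within twice the optimal. \emph{SIAM Journal on Computing} 24, 1995.
\bibitem{T} M. Thorup. Minimum $k$-way cuts via deterministic greedy tree packing. STOC 2008.
\bibitem{WF} N. Weninger and R. Fukasawa. Interdiction of minimum spanning trees and other matroid bases. arXiv:2407.14906, 2024.
\bibitem{Z} R. Zenklusen. An $O(1)$-approximation for minimum spanning tree interdiction. FOCS 2015. arXiv:1508.01448.
\end{thebibliography}
}
\end{document}
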